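\documentclass{llncs}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\calw}{\mathcal{W}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\caly}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nullchannel}{\overline{0}}
\newcommand{\hyperc}[2]{[#1\,\rangle\,#2]}
\newcommand{\norm}[1]{\lVert #1\rVert_g}
\newcommand{\vchoice}[1]{\mathbin{{}_{#1}{\sqcup}}}
\newcommand{\hchoice}[1]{\mathbin{{}_{#1}{\oplus}}}
\newcommand{\gid}{g_{\mathit{id}}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\PNP}{\mathrm{P}=\mathrm{NP}}
\newcommand{\NPQ}{\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})}

\begin{document}
\title{A Knapsack Bound for the Vulnerability of Parallel Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how much a parallel composition of channels can leak when one component is known and $n$ others are black boxes, for which only bounds on the posterior $g$-vulnerability are given. We prove an upper bound, computed by fractional knapsacks, that strengthens those of Am\'erico, Alvim and McIver and of Kawamoto, Chatzikokolakis and Palamidessi.

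For Bayes vulnerability, under every prior and for every $n$, the bound exceeds the true worst case by a factor of at most $e/(e-1)$. For an arbitrary gain function with action set $\calw$, the factor is $O((\log|\calw|/\log\log|\calw|)^n)$, provided that $n$ is fixed and each black box is allowed to at least double the prior vulnerability. No bound computable in polynomial time improves the first factor unless $\PNP$, or the order of the second unless $\NPQ$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A secret is seldom exposed through a single system. A key, for instance, may be used both by a protocol and by a device whose power consumption can be measured, and an adversary is free to combine what the two reveal. \emph{Quantitative Information Flow} (QIF) represents each of these systems by a channel, and their joint effect by the \emph{parallel composition} of the channels. The matrix of a composition grows exponentially with the number of components. Often some of the components' matrices are not even available, and the analyst knows only how vulnerable the secret is to each of them in isolation.

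Am\'erico, Alvim and McIver~\cite{AAM} call the task of estimating the whole from its parts the \emph{problem of compositional vulnerability}. They solve it exactly for visible choice, and within a factor of two for hidden choice. For parallel composition they prove~\cite[Theorem~1]{AAM}, in notation recalled in Section~\ref{sec:preliminaries}, that
\begin{equation}\label{eq:AAM}
\max_{i}V_g\hyperc{\pi}{C_i}\le V_g\hyperc{\pi}{C_1\parallel C_2}\le V_g\hyperc{\pi}{C_1}\sum_{y}\max_{x\in\calx'}C_2(x,y),
\end{equation}
and likewise with $C_1$ and $C_2$ exchanged. An earlier estimate, due to Kawamoto et al.~\cite[Theorem~3.12]{KCP}, is
\begin{equation}\label{eq:KCP}
V_g\hyperc{\pi}{C_1\parallel C_2}\le\frac{V_g\hyperc{\pi}{C_1}\,V_g\hyperc{\pi}{C_2}}{\min\{\pi(x)g(w,x)\mid \pi(x)g(w,x)>0\}}.
\end{equation}

Both upper bounds can be very loose. Take a uniform $256$-bit key. Let $C_1$ be an unknown system after which the key can be guessed with probability $2^{-128}$, and let $C_2$ publish the key with each bit flipped with probability $1/4$. Both bounds exceed $2^{21}$, so they say nothing. Yet, whatever $C_1$ is, an adversary who sees both outputs guesses the key with probability below $2^{-22}$.

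In this paper we determine how large the vulnerability can be when $n$ \emph{black boxes} such as $C_1$ run in parallel with a known channel such as $C_2$. Our contributions are these.
\begin{itemize}
\item We prove an upper bound for all priors, all gain functions and all $n$ (Theorem~\ref{thm:upper}). It implies the upper bounds in \eqref{eq:AAM} and \eqref{eq:KCP}, and it is evaluated by sorting the columns of the known channel.

\item We show that the bound is nearly attained. For Bayes vulnerability, and for guessing any function of the secret, it is within a factor $e/(e-1)$ of the worst case on every instance (Theorem~\ref{thm:exclusive}). For a general gain function the factor is $O(\log|\calw|/\log\log|\calw|)$ per black box, if each black box is allowed to at least double the prior vulnerability (Theorem~\ref{thm:general}).

\item We show that, for each fixed $n$, no polynomial-time bound improves the first factor unless $\PNP$, or the order of the second unless $\NPQ$ (Theorems~\ref{thm:hardbayes} and~\ref{thm:hardgeneral}). Under the latter complexity assumption, the proviso on the black boxes cannot simply be dropped (Theorem~\ref{thm:hardzero}).

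\item We extend the bound, and the factor $e/(e-1)$ for the same guessing adversaries, to all systems built from black boxes by parallel composition, visible choice and hidden choice (Corollary~\ref{cor:terms}).
\end{itemize}
The proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Plan of the paper.}
Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:leakage} presents the bound and its tightness, and Section~\ref{sec:limits} the matching hardness results. Section~\ref{sec:casestudy} works out the example of the key. Section~\ref{sec:related} compares our results with earlier ones, and Section~\ref{sec:conc} closes with open questions.

\section{Preliminaries}
\label{sec:preliminaries}

We use the $g$-leakage framework~\cite{ACPS}. All sets of secrets, actions and outputs are finite.

\paragraph{Secrets, gain functions and weights.}
Let $\pi$ be a \emph{prior} on a set $\calx$ of secrets, and $g{:}\calw{\times}\calx{\to}[0,1]$ a \emph{gain function} with action set $\calw$. We write
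\[
v_0=V_g[\pi]=\max_{w}\sum_x\pi(x)g(w,x)
\qquad\text{and}\qquad
m(x)=\pi(x)\max_w g(w,x)
\]
for the \emph{prior vulnerability} and for the \emph{weight} of secret $x$. We assume that $\calx'=\{x\mid m(x)>0\}$ is not empty. Secrets outside $\calx'$ contribute nothing to any vulnerability.

We call $g$ \emph{exclusive} if each secret has positive gain under at most one action. One example is the identity gain function $\gid$, which yields \emph{Bayes vulnerability}. Another is the gain of an adversary who must guess some function of the secret.

\paragraph{Channels and posterior vulnerabilities.}
A \emph{channel} is a stochastic matrix $C{:}\calx{\times}\caly{\to}[0,1]$, and $C^y$ denotes its column $y$. For a nonnegative vector $c$, put $\norm{c}=\max_w\sum_x\pi(x)g(w,x)c(x)$. This functional is monotone, subadditive and positively homogeneous, and
\begin{equation}\label{eq:norm}
\max_x m(x)c(x)\le\norm{c}\le\sum_x m(x)c(x).
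\end{equation}
The \emph{posterior vulnerability} is $V_g\hyperc{\pi}{C}=\sum_y\norm{C^y}$, which we shorten to $V(C)$. It is at least $v_0$, and post-processing the output never increases it. The \emph{null channel} $\nullchannel$ has a single output, so that $V(\nullchannel)=v_0$. Products and quotients of vectors are taken pointwise, and $\one_A$ is the indicator of $A$.

\paragraph{Channel operators.}
We use the three operators of~\cite{AAM}. The \emph{parallel composition} $C_1\parallel C_2$ has the columns $C_1^{y_1}C_2^{y_2}$, indexed by pairs $(y_1,y_2)$. The \emph{visible choice} $C_1\vchoice{p}C_2$ runs $C_1$ with probability $p$ and $C_2$ otherwise, and tags the output with the index of the channel that ran. Its vulnerability is $pV(C_1)+(1-p)V(C_2)$. The \emph{hidden choice} $C_1\hchoice{p}C_2$ makes the same random choice but omits the tag.

\section{Information leakage of parallel composition}
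\label{sec:leakage}

\subsection{The problem of worst-case vulnerability}

The lower bound in \eqref{eq:AAM} leaves little room for improvement. Every possible value of $V(C_1)$ is realized by a visible choice between $\nullchannel$ and the channel that outputs the secret, and such a $C_1$ has $V(C_1\parallel C_2)\le V(C_1)+V(C_2)$. We therefore concentrate on the upper bound, which sees $C_1$ only through $V(C_1)$. The best bound of that kind is the following quantity.

\medskip\noindent
\textbf{The problem of worst-case vulnerability:}
\emph{Given $\pi$, $g$, a channel $D$ and numbers $v_1,\dots,v_n\ge v_0$, where $n\ge1$, estimate}
\[
U(v_1,\dots,v_n;D)=\sup\{V(C_1\parallel\dots\parallel C_n\parallel D)\mid V(C_i)\le v_i\text{ for all }i\}.
\]

The setting of \eqref{eq:AAM} is $n=1$ with $D=C_2$, and that of \eqref{eq:KCP} is $n=2$ with $D=\nullchannel$. From now on $D{:}\calx{\times}\caly{\to}[0,1]$ is a channel and $v_1,\dots,v_n\ge v_0$.

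\subsection{The knapsack bound $\Phi_n$}

\begin{definition}[Knapsack bound]
For $T\ge0$, call $s{:}\calx'{\to}[0,1]$ \emph{feasible} if $\sum_x m(x)^ns(x)\le T$. Then
\[
\Phi_n(T;D)=\sum_{y\in\caly}\ \max_{s\text{ feasible}}\ \sum_{x\in\calx'}m(x)\,s(x)\,D(x,y).
\]
\end{definition}

Each maximum is a fractional knapsack. It is solved by taking secrets in decreasing order of $D(x,y)/m(x)^{n-1}$ until the capacity $T$ is used up, so at most one secret is taken fractionally. Given the weights and their powers, computing $\Phi_n$ takes $O(|\calx||\caly|\log|\calx|)$ arithmetic operations.

\begin{theorem}[Upper bound for $V_g$ w.r.t.\ $\parallel$]\label{thm:upper}
For all priors $\pi$ and gain functions $g$, if $V_g\hyperc{\pi}{C_i}\le v_i$ for $i=1,\dots,n$, then
\[
V_g\hyperc{\pi}{C_1\parallel\dots\parallel C_n\parallel D}\le\Phi_n(v_1\cdots v_n;D).
\]
\end{theorem}

The earlier bounds are linear estimates of $\Phi_n$.

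\begin{corollary}[Comparison with earlier bounds]\label{cor:compare}
For all $v,T,\theta>0$,
\[
\Phi_1(v;D)\le v\sum_y\max_{x\in\calx'}D(x,y)
\quad\text{and}\quad
\Phi_n(T;\nullchannel)\le\frac{T}{\theta^{n-1}}+\sum_{x:\,m(x)<\theta}m(x).
\]
Hence Theorem~\ref{thm:upper} implies the upper bounds in \eqref{eq:AAM} and \eqref{eq:KCP}. The first inequality is strict whenever some column of $D$ has a positive maximum over $\calx'$ whose maximizers have total weight less than $v$.
\end{corollary}

For one black box, no bound that sees $g$ only through the weights can do better.

\begin{proposition}[Exactness given the weights]\label{prop:exact}
For all $\pi$, $g$, $D$ and $v\ge v_0$, there is a gain function $g'$ with the same weights as $g$, and with $V_{g'}[\pi]\le v$, under which $U(v;D)=\Phi_1(v;D)$.
\end{proposition}

\subsection{Tightness for a given adversary}

Proposition~\ref{prop:exact} changes the adversary to fit the bound. We now keep $\pi$, $g$ and $D$ fixed, and construct black boxes that nearly reach it. They publish a random list of candidates that contains the secret.

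Assign each $x\in\calx'$ to one action that maximizes $g(\cdot,x)$, and let the \emph{block} $B_w$ consist of the secrets assigned to $w$. Its weight is $\sum_{x\in B_w}\pi(x)g(w,x)\le v_0$.

\begin{definition}[List channel $H_v$]
For $v\ge v_0$, let $S_v$ be the random set that, independently for each block, takes one element $x$ of the block with probability $m(x)/v$, and no element with the remaining probability. The outputs of $H_v$ are the sets $A\subseteq\calx'$, and
\[
H_v(x,A)=\Pr(S_v=A\mid x\in S_v)\qquad\text{for }x\in\calx'.
\]
On the other secrets, $H_v$ outputs $\emptyset$.
\end{definition}

Note that $H_v$ depends neither on $D$ nor on the other components. It gives the first claim of the next theorem. The second claim comes from a packing of cubes.

\begin{theorem}[Tightness for exclusive gain functions]\label{thm:exclusive}
If $g$ is exclusive then, for all $\pi$, $D$ and $n$,
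\[
(1-1/e)\,\Phi_n(v_1\cdots v_n;D)\le U(v_1,\dots,v_n;D)\le\Phi_n(v_1\cdots v_n;D).
\]
If $g=\gid$ and $D=\nullchannel$, the lower bound also holds with $\prod_i(1-v_0/v_i)$ in place of $1-1/e$.
\end{theorem}

Thus, for Bayes vulnerability and a fixed number of components, all of them black boxes, the bound is asymptotically exact as the allowed multiplicative leakages $v_i/v_0$ grow.

If $g$ is not exclusive, one action may profit from several candidates on a list. For $|\calw|\ge2$ this effect is controlled by
\[
\kappa=\frac{2\ln|\calw|}{\ln(1+\ln|\calw|)}.
\]

\begin{theorem}[Tightness for all gain functions]\label{thm:general}
For all $\pi$, $D$, $n$, and all $g$ with $|\calw|\ge2$,
\[
U(v_1,\dots,v_n;D)\ge(1-1/e)\,\Phi_n(v_1\cdots v_n;D)\prod_{i=1}^n\frac{1-v_0/v_i}{\kappa}.
\]
In particular, if $v_i\ge2v_0$ for all $i$, then $U\le\Phi_n\le\frac{e}{e-1}(2\kappa)^n\,U$.
\end{theorem}

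\subsection{Systems built from all three operators}

Let $F$ be an expression built from $C_1,\dots,C_n$, with repetitions allowed, by parallel composition, visible choice and hidden choice. Resolve every choice in $F$ independently, with its stated probability. What remains is a parallel composition, and we let $J$ be the random list of the indices that occur in it, with multiplicity. Put
\[
\Phi_F=\E\,\Phi_{|J|}\Big(\prod_{j\in J}v_j\,;\nullchannel\Big).
\]

\begin{corollary}[Bounds for compound systems]\label{cor:terms}
For all $\pi$ and $g$, if $V(C_i)\le v_i$ for all $i$, then $V(F)\le\Phi_F$. If $g$ is exclusive, there are channels with $V(C_i)\le v_i$ for which $V(F)\ge(1-1/e)\Phi_F$ holds simultaneously for all expressions $F$.
\end{corollary}

For exclusive $g$, then, the loss does not grow with the size of the system.

\section{Limits of efficient bounds}
\label{sec:limits}

One may ask whether a more elaborate formula would close the gaps left by Theorems~\ref{thm:exclusive} and~\ref{thm:general}. We show that such a formula would be hard to evaluate.

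\begin{definition}[Efficient bound]
An \emph{efficient bound} is a deterministic polynomial-time algorithm that receives $\pi$, $g$ and $D$ as explicit rational tables, together with rationals $v_1,\dots,v_n\ge v_0$, and returns a number that is at least $U=U(v_1,\dots,v_n;D)$. It has \emph{slack} $\alpha$ on a class of instances if it returns at most $\alpha U$ on each of them.
\end{definition}

The knapsack bound is efficient. It has slack $e/(e-1)$ for exclusive gain functions, and slack $O(\kappa^n)$ for fixed $n$ when all $v_i\ge2v_0$.

\begin{theorem}[Optimality of $e/(e-1)$]\label{thm:hardbayes}
Fix $n\ge1$ and $\varepsilon>0$. Unless $\PNP$, no efficient bound has slack $e/(e-1)-\varepsilon$ on the instances with $n$ black boxes, uniform prior and $g=\gid$.
\end{theorem}

\begin{theorem}[Optimality of $\kappa^n$]\label{thm:hardgeneral}
Fix $n\ge1$, and consider the instances with $n$ black boxes, uniform prior, gains in $\{0,1\}$, and $v_i\ge2v_0$ for all $i$. On this class:
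\begin{enumerate}
\item no efficient bound has constant slack, unless $\PNP$;
\item no efficient bound has slack $o(\kappa^n)$ as $|\calw|\to\infty$, unless $\NPQ$.
\end{enumerate}
Both claims, with the same $\kappa^n$, also hold for $n+1$ black boxes and $D=\nullchannel$.
\end{theorem}

The guarantee of Theorem~\ref{thm:general} vanishes when some $v_i$ equals $v_0$. In that case every efficient bound loses more than a polylogarithmic factor.

\begin{theorem}[Black boxes with no leakage]\label{thm:hardzero}
Unless $\NPQ$, no efficient bound has slack $(\log|\calw|)^{O(1)}$ on the instances with $n=1$ and $v_1=v_0$.
\end{theorem}

\section{Case study: a noisy copy of a key}
\label{sec:casestudy}

Let the key be uniform on $\calx=\{0,1\}^d$, let $g=\gid$, and let $D$ flip each bit independently with probability $1/4$. The adversary also observes a black box $C$ with $V(C)=v$. Every column of $D$ has maximum $(3/4)^d$. Hence the upper bound in \eqref{eq:AAM}, in either orientation, and the bound \eqref{eq:KCP} all equal $v\,(3/2)^d$.

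The knapsack of column $y$ takes the $v2^d$ keys closest to $y$. If $v2^d$ is the size of a Hamming ball of radius $\rho$, then $\Phi_1(v;D)$ is the probability that at most $\rho$ bits are flipped. By Theorem~\ref{thm:exclusive}, no black box leads to a higher vulnerability, and some black box reaches at least $63\%$ of it.

For a closed form valid for every $v$, apply the Cauchy--Schwarz inequality in each of the $2^d$ columns. Since $\sum_x m(x)s(x)^2\le v$ and $\sum_x m(x)D(x,y)^2=(5/16)^d$,
\[
V(C\parallel D)\le\Phi_1(v;D)\le\sqrt{v\,(5/4)^d}.
\]
Taking $d=256$ and $v=2^{-128}$ gives the figures of Section~\ref{sec:introduction}. For $v=(2/3)^d$ the earlier bounds equal $1$, whereas $U(v;D)\le(5/6)^{d/2}$. So, even when capped at $1$, they can overestimate the worst case by a fixed power of $|\calx|$.

\section{Related work}
\label{sec:related}

The closest results are \eqref{eq:AAM} and \eqref{eq:KCP}. Kawamoto et al.~\cite{KCP} also treat $n$ components and, for min-entropy leakage, propose discarding improbable secrets at an additive cost. The second inequality of Corollary~\ref{cor:compare} is an estimate of this kind. For $g=\gid$ and $D=\nullchannel$, Theorem~\ref{thm:upper} should be read as a refinement of their idea, and the main novelty there is the matching lower bound. We know of no earlier result showing that a compositional bound on $V_g$ is nearly attained for each given prior and gain function.

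Espinoza and Smith~\cite{ES} and Issa et al.~\cite{IWK} proved that min-capacity, also called maximal leakage, is subadditive under parallel composition. Chatzikokolakis et al.~\cite{CCPT} proved a tight product rule for Bayes security. These measures take the worst case over priors, whereas we constrain a black box only at the given $\pi$ and $g$.

Replacing a linear estimate by a Neyman--Pearson curve is a well-established idea. It underlies the meta-converse of Polyanskiy et al.~\cite{PPV}, and Kulynych and Asoodeh~\cite{KA} recently developed it, including its knapsack form, with applications to attack risk. For a uniform prior, $g=\gid$ and one black box with $M$ outputs, Theorem~\ref{thm:upper} with $v_1=M/|\calx|$ coincides with a converse for source coding with side information of Jose and Kulkarni~\cite[Theorem~2.7]{JK}.

Barman and Fawzi~\cite{BF} showed that the meta-converse for channel coding is tight within $1-1/e$, and that a better approximation is NP-hard. Theorems~\ref{thm:exclusive} and~\ref{thm:hardbayes} follow this pattern for a different problem, and we use the same level-set analysis of random rounding. List channels resemble the subset mechanisms of local privacy~\cite{YB}. The factor $\kappa$ arises as in the randomized rounding of Raghavan and Thompson~\cite{RT}.

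Our reductions start from the two-prover game of Feige et al.~\cite{FHKS}, in the form given by Chuzhoy et al.~\cite{CKN}. The gadget for Theorem~\ref{thm:hardbayes} is Feige's partition system~\cite{Feige}. The use of small cliques in Theorem~\ref{thm:hardgeneral} comes from the hardness proofs for vector scheduling of Chekuri and Khanna~\cite{CK} and Sandeep~\cite{Sandeep}.

\section{Conclusions and future work}
\label{sec:conc}

We strengthened the known upper bounds on the $g$-vulnerability of a parallel composition. For exclusive gain functions the new bound is within $e/(e-1)$ of the worst case. For general gain functions, with $n$ fixed and all $v_i\ge2v_0$, it is within $O(\kappa^n)$. Under the complexity assumptions of Section~\ref{sec:limits}, efficient bounds can improve neither the first factor nor the order of the second.

Some special cases remain open. When $D=\nullchannel$, $n\ge2$ and all $v_i\ge2v_0$, our results place the best efficient slack for general gain functions only between the orders $\kappa^{n-1}$ and $\kappa^n$. We also do not know whether $e/(e-1)$ is the best efficient slack for Bayes vulnerability when $D=\nullchannel$, nor the exact rate at which the slack must grow for general gain functions as $v_i$ approaches $v_0$.

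\appendix
\section{Proofs of technical results}
\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:leakage}}

Here all sums over secrets range over $\calx'$.

\begin{proof}[of Theorem~\ref{thm:upper}]
Fix an output $y$ of $D$. For each tuple $\bar y=(y_1,\dots,y_n)$ of outputs of the black boxes, let $w_{\bar y}$ be an optimal action for the output $(\bar y,y)$ of the composition. Define
\[
s(x)=\sum_{\bar y}\frac{\pi(x)g(w_{\bar y},x)}{m(x)}\prod_{i=1}^nC_i(x,y_i).
\]
This is an average of numbers in $[0,1]$, so $s(x)\in[0,1]$. The outputs that end in $y$ contribute exactly $\sum_xm(x)s(x)D(x,y)$ to the vulnerability of the composition. It thus suffices to show that $s$ is feasible for $T=v_1\cdots v_n$:
\begin{align*}
&\sum_xm(x)^ns(x)\\
={}&\sum_{\bar y}\sum_x\pi(x)g(w_{\bar y},x)C_1(x,y_1)\prod_{i\ge2}\big(m(x)C_i(x,y_i)\big)&&\text{(by def. of $s$)}\\
\le{}&\sum_{\bar y}\sum_x\pi(x)g(w_{\bar y},x)C_1(x,y_1)\prod_{i\ge2}\norm{C_i^{y_i}}&&\text{(by \eqref{eq:norm})}\\
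\le{}&\sum_{\bar y}\prod_{i\ge1}\norm{C_i^{y_i}}&&\text{(by def. of $\norm{\cdot}$)}\\
={}&\prod_iV(C_i)\le v_1\cdots v_n.
\end{align*}
Summing the contributions over $y$ completes the proof.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:compare}]
For $n=1$, a feasible $s$ satisfies
\[
\sum_xm(x)s(x)D(x,y)\le\Big(\sum_xm(x)s(x)\Big)\max_{x\in\calx'}D(x,y)\le v\max_{x\in\calx'}D(x,y).
\]
If the maximum is positive, equality throughout forces $s$ to be supported on the maximizers, with $\sum_xm(x)s(x)=v$. This is impossible if their weight is less than $v$.

For the second inequality, use $m(x)s(x)\le m(x)^ns(x)/\theta^{n-1}$ when $m(x)\ge\theta$, and $s(x)\le1$ otherwise. To obtain \eqref{eq:KCP}, let $n=2$ and let $\theta$ be the denominator of \eqref{eq:KCP}, which is at most $m(x)$ for every $x\in\calx'$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:exact}]
Let $s_y$ solve the knapsack of column $y$. Keep the actions of $g$, and add for each $y$ an action with gain $s_y(x)\max_wg(w,x)$ on $\calx'$ and $0$ elsewhere. The weights do not change. The new action has prior gain $\sum_xm(x)s_y(x)\le v$, so $V_{g'}\hyperc{\pi}{\nullchannel}=V_{g'}[\pi]\le v$. Playing it on output $y$ shows that $V_{g'}\hyperc{\pi}{\nullchannel\parallel D}\ge\Phi_1(v;D)$. Theorem~\ref{thm:upper} gives the matching upper bound on $U$.\qed
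\end{proof}

The tightness results rest on two lemmas. Both use the fact that, on $\calx'$,
\begin{equation}\label{eq:column}
H_v^A=\Pr(S_v=A)\,v\,\one_A/m.
\end{equation}

\begin{lemma}\label{lem:alone}
Let $v\ge v_0$. If $g$ is exclusive, then $V(H_v)\le v$. For every $g$ with $|\calw|\ge2$, $V(H_v)\le\kappa v$.
\end{lemma}

\begin{proof}
By \eqref{eq:column}, $V(H_v)=v\,\E\max_wZ_w$, where $Z_w=\sum_{x\in S_v}\pi(x)g(w,x)/m(x)$. If $g$ is exclusive, then $Z_w=|S_v\cap B_w|\le1$.

In general, $Z_w$ is a sum of independent $[0,1]$-valued variables, one for each block, and $\E Z_w=\sum_x\pi(x)g(w,x)/v\le1$. For $\lambda>0$ and $\zeta\in[0,1]$ we have $e^{\lambda\zeta}\le1+(e^\lambda-1)\zeta$. Hence $\E e^{\lambda Z_w}\le\exp(e^\lambda-1)$, and Jensen's inequality gives
\[
\E\max_wZ_w\le\frac1\lambda\ln\sum_w\E e^{\lambda Z_w}\le\frac{\ln|\calw|+e^\lambda-1}{\lambda}.
\]
For $\lambda=\ln(1+\ln|\calw|)$ the right-hand side is $\kappa$.\qed
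\end{proof}

\begin{lemma}\label{lem:together}
For every $g$, $V(H_{v_1}\parallel\dots\parallel H_{v_n}\parallel D)\ge(1-1/e)\,\Phi_n(v_1\cdots v_n;D)$.
\end{lemma}

\begin{proof}
Let $S$ be the intersection of independent sets distributed as $S_{v_1},\dots,S_{v_n}$. It contains $x$ with probability $p(x)=m(x)^n/(v_1\cdots v_n)$. It has at most one element in each block, and its parts in different blocks are independent. Put $a_y=mD^y/p$. By \eqref{eq:column} and \eqref{eq:norm},
\[
V(H_{v_1}\parallel\dots\parallel H_{v_n}\parallel D)=\sum_y\E\norm{\one_SD^y/p}\ge\sum_y\E\max_{x\in S}a_y(x),
\]
where an empty maximum is $0$. Fix $y$ and a feasible $s$, so that $\sum_xp(x)s(x)\le1$. For $A\subseteq\calx'$, write $p(A)=\sum_{x\in A}p(x)$. Then
\begin{align*}
\Pr(S\cap A\ne\emptyset)&=1-\prod_w\big(1-p(A\cap B_w)\big)&&\text{(independent blocks)}\\
&\ge1-e^{-p(A)}&&\text{($1-\zeta\le e^{-\zeta}$)}\\
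&\ge(1-1/e)\min(1,p(A))&&\text{(by concavity)}\\
&\ge(1-1/e)\sum_{x\in A}p(x)s(x)&&\text{($s$ is feasible).}
\end{align*}
Apply this to $A=\{x\mid a_y(x)>\tau\}$ and integrate over $\tau>0$, which yields
\[
\E\max_{x\in S}a_y(x)\ge(1-1/e)\sum_xm(x)s(x)D(x,y).
\]
Now maximize over $s$ and sum over $y$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exclusive}]
The first claim follows from Theorem~\ref{thm:upper} and Lemmas~\ref{lem:alone} and~\ref{lem:together}, with $C_i=H_{v_i}$.

For the second we use a theorem of Meir and Moser~\cite{MM}, which is trivial for $n=1$. Consider $n$-dimensional cubes whose largest side is $\rho<\min_iv_i$, and whose total volume is at most $\rho^n+\prod_i(v_i-\rho)$. Then they can be placed in $\prod_i[0,v_i]$, parallel to the axes and with disjoint interiors.

Here $m=\pi$, and we may assume that all $v_i>v_0$. Let $T'=\prod_i(v_i-v_0)$, and let $A$ be the support of the greedy solution for $\Phi_n(T';\nullchannel)$. Put $\rho=\max_{x\in A}\pi(x)\le v_0$. At most one secret is taken fractionally, so $\sum_{x\in A}\pi(x)^n\le\rho^n+T'$. Thus the cubes of sides $\pi(x)$, $x\in A$, can be packed. For $x\in A$ let $I_i(x)$ be the projection of its cube on axis $i$, and for $x\in\calx'\setminus A$ let $I_i(x)=[0,\pi(x)]$.

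Cut $[0,v_i]$ into cells at the endpoints of these intervals. On input $x$, let $C_i$ output a cell $Q\subseteq I_i(x)$ with probability $|Q|/\pi(x)$, where $|Q|$ is its length. Then $\norm{C_i^Q}\le|Q|$, so $V(C_i)\le v_i$. If $x\in A$, the product of the $n$ observed cells lies in the cube of $x$ and in no other cube. An adversary who names that cube therefore succeeds with probability at least
\[
\sum_{x\in A}\pi(x)\ge\Phi_n(T';\nullchannel)\ge\frac{T'}{v_1\cdots v_n}\,\Phi_n(v_1\cdots v_n;\nullchannel).
\]
The last step follows by scaling down a feasible solution.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}]
Let $\theta_i=(1-v_0/v_i)/\kappa$, which lies in $[0,1]$ because $\kappa\ge2$, and let $C_i=H_{v_i}\vchoice{\theta_i}\nullchannel$. By Lemma~\ref{lem:alone}, $V(C_i)\le\theta_i\kappa v_i+v_0=v_i$. Among the columns of $C_1\parallel\dots\parallel C_n\parallel D$ are those of $H_{v_1}\parallel\dots\parallel H_{v_n}\parallel D$, each multiplied by $\prod_i\theta_i$. The claim follows from Lemma~\ref{lem:together}.\qed
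\end{proof}

\begin{proof}[of Corollary~\ref{cor:terms}]
By induction on $F$, its output can be generated in three steps: resolve the choices independently of the secret, run the surviving occurrences independently on the secret, and assemble their outputs by pairing and tagging. So $F$ is a post-processing of the channel that publishes the resolution and the surviving outputs. That channel has vulnerability $\E\,V(\parallel_{j\in J}C_j)$, which is at most $\Phi_F$ by Theorem~\ref{thm:upper}.

For exclusive $g$, let $C_j$ be $H_{v_j}$ with its outputs renamed to fresh symbols, which are neither tags nor pairs and which differ for different $j$. Lemma~\ref{lem:alone} gives $V(C_j)\le v_j$. Reading these symbols from left to right in the output of $F$ recovers $J$ and the surviving outputs. Hence $V(F)\ge\E\,V(\parallel_{j\in J}C_j)$, which is at least $(1-1/e)\Phi_F$ by Lemma~\ref{lem:together}.\qed
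\end{proof}

\subsection{Proofs of Section~\ref{sec:limits}}

All three reductions start from the same labeling problem. Let $\Gamma$ be a simple $5$-regular graph with $N$ edges, so that $N\ge15$, and let $r\ge1$. Let $L$ be the set of $r$-tuples of edges of $\Gamma$, and $R$ the set of $r$-tuples of vertices. Call $u\in L$ and $t\in R$ \emph{neighbors} if each coordinate of $t$ is an endpoint of the corresponding coordinate of $u$. Each $u$ has $2^r$ neighbors and each $t$ has $5^r$, so $2^r|L|=5^r|R|$.

A label for $u$ gives, in each coordinate, two distinct colors out of three to the endpoints of the edge. These labels form a set $\Sigma$ of size $q=6^r$. A label for $t$ is an element of $\Lambda=\{1,2,3\}^r$. For neighbors $u$ and $t$, restriction is a map $f_{ut}{:}\Sigma{\to}\Lambda$ whose fibers all have size $2^r$. A labeling of $L\cup R$ \emph{satisfies} the constraint $ut$ if $f_{ut}$ sends the label of $u$ to that of $t$.

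The following known result combines~\cite{FHKS} with parallel repetition~\cite{Raz}. See \cite[Theorem~2.1, Corollary~2.3 and Theorem~2.4]{CKN}.

\begin{lemma}\label{lem:game}
There is a constant $\gamma>0$ for which it is NP-hard to distinguish between the following two kinds of graphs $\Gamma$.
\begin{description}
\item[Yes:] For every $r$ there are $q$ labelings, each satisfying all constraints, such that for each $(u,a)\in L\times\Sigma$ exactly one of them gives label $a$ to $u$.
\item[No:] For every $r$, no labeling satisfies more than a fraction $\eta=2^{-\gamma r}$ of the constraints.
\end{description}
\end{lemma}

Put $P=L\times\Sigma$. In the Yes case, let $\chi(u,a)\in\mathbb{Z}_q$ be the index of the labeling that gives label $a$ to $u$. In each reduction the prior is uniform and every weight equals $m=1/|\calx|$. We show that $U=1$ in the Yes case, and that $U\le\beta$ for some $\beta<1$ in the No case. A bound with slack below $1/\beta$ then distinguishes the two cases.

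\begin{proof}[of Theorem~\ref{thm:hardbayes}]
Under the uniform prior and $\gid$, a channel with $V(C)\le v_0$ has identical rows. Setting $v_2=\dots=v_n=v_0$ thus reduces the claim to $n=1$.

Fix constants $h\ge2$ and $r$. Let $\calx=P$ and $v_1=qm$. Let $\caly$ consist of the tuples $y=(t,u_1,\dots,u_h,z)$ in which $t\in R$, the $u_i$ are neighbors of $t$, not necessarily distinct, and $z{:}\Lambda{\to}\{1,\dots,h\}$. A secret $(u,a)$ \emph{covers} $y$ if $u$ is a neighbor of $t$ and $u_i=u$ for $i=z(f_{ut}(a))$. Each secret covers a fraction $(2^r/|R|)\,5^{-r}=1/|L|$ of $\caly$. Let $D$ output a uniformly random tuple covered by the secret. The instance has polynomial size.

Write $\cov(A)$ for the fraction of $\caly$ covered by some element of $A\subseteq\calx$. Given a channel $C$ and $A\ne\emptyset$, let $\mu(A)$ be the sum, over the columns $c$ of $C$, of the length of $\{\tau>0\mid\{x\mid c(x)>\tau\}=A\}$. Integrating over level sets gives
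\begin{equation}\label{eq:levels}
\sum_A\mu(A)=\frac{V(C)}{m},\qquad\sum_A\mu(A)|A|=q|L|,
\end{equation}
and, since the nonzero entries of $D$ equal $|L|/|\caly|$ and $m|L|=1/q$,
\begin{equation}\label{eq:cover}
V(C\parallel D)=\frac1q\sum_A\mu(A)\cov(A).
\end{equation}

$\bullet$ (Yes) Let $C$ output $\chi(u,a)$, so that $V(C)=qm$. Each class of $\chi$ covers every $y$. Indeed, if its labeling gives label $b$ to $t$, then $u_{z(b)}$ with its label covers $y$. By \eqref{eq:cover}, $U=1$.

$\bullet$ (No) Let $\varphi(\alpha)=1-2/e+\alpha/e$ be the tangent to $1-e^{-\alpha}$ at $1$. Then $\varphi(\alpha)\ge1-e^{-\alpha}$ for all $\alpha$, and $\varphi(\alpha)\ge1$ for $\alpha\ge2$. We claim that
\begin{equation}\label{eq:tangent}
\cov(A)\le\varphi(|A|/|L|)+\delta,\qquad\text{where }\delta=1/h+2h^4\eta.
\end{equation}

Let $A_u=\{a\mid(u,a)\in A\}$. For a uniformly random $(t,u_1,\dots,u_h)$, put $\alpha=\frac1h\sum_i|A_{u_i}|$. Each $u_i$ is uniform on $L$, so $\E\alpha=|A|/|L|$. Call the tuple \emph{bad} if $\alpha<2$ and the $h$ sets $f_{u_it}(A_{u_i})$ are not pairwise disjoint.

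Let $\omega$ be the probability that a random $t$ and two independent random neighbors $u,u'$ have $|A_u|,|A_{u'}|\le2h$ and $f_{ut}(A_u)\cap f_{u't}(A_{u'})\ne\emptyset$. Label each $u$ by a random element of $A_u$. Independently, label each $t$ by the restriction of a random element of $A_{u'}$, for a random neighbor $u'$. Use an arbitrary label when the set is empty. In expectation this satisfies a fraction at least $\omega/(2h)^2$ of the constraints, so $\omega\le4h^2\eta$. A tuple is therefore bad with probability at most $\binom h2\omega\le2h^4\eta$.

Suppose that a tuple is not bad and has $\alpha<2$. The probability over $z$ that $y$ is not covered by $A$ is then at least
\[
(1-1/h)^{h\alpha}\ge e^{-\alpha}e^{-\alpha/(h-1)}\ge e^{-\alpha}-\frac{\alpha e^{-\alpha}}{h-1}\ge e^{-\alpha}-\frac1h.
\]
So $y$ is covered with probability at most $\varphi(\alpha)+1/h$. The same holds trivially when $\alpha\ge2$. As $\varphi$ is affine and nonnegative on $[0,\infty)$, averaging proves \eqref{eq:tangent}.

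If $V(C)\le qm$, then \eqref{eq:levels}, \eqref{eq:cover} and \eqref{eq:tangent} give
\[
V(C\parallel D)\le(1-2/e+\delta)+1/e=1-1/e+\delta.
\]
Choosing first $h$ and then $r$ large makes $\delta$ as small as required.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hardgeneral}]
Let $k\ge2$, and take the least $r$ with $q\ge2k$ and $nk^2\eta\le k^{-n}$. Since $n$ is fixed, $r=O(\log k)$. Two distinct elements $(u,a)$ and $(u',a')$ of $P$ \emph{conflict} if $u=u'$, or if $f_{ut}(a)\ne f_{u't}(a')$ for some common neighbor $t$. Each element conflicts with fewer than $2^r5^r6^r=60^r$ others. A \emph{clique} is a nonempty set of pairwise conflicting elements.

Let $\calx=P\times\mathbb{Z}_q^n$. For each clique $K$ with $|K|\le k$ and each $j\in\mathbb{Z}_q^n$, there is an action with gain $\one_{K\times\{j\}}$. Then
\[
|P|\le|\calw|\le q^n|P|\,60^{rk}\qquad\text{and}\qquad v_0\le km.
\]
Set $v_1=\dots=v_n=qm\ge2v_0$. On input $(\xi,j)$, the channel $D$ outputs $\xi$. Each action rewards at most one secret with a given $\xi$, so $V(D)=|P|m=q^{-n}$. For the variant without a known channel, replace $D$ by a black box with $v_{n+1}=|P|m\ge2v_0$.

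$\bullet$ (Yes) On input $(\xi,j)$, let $C_i$ output $\chi(\xi)+j_i\in\mathbb{Z}_q$. Conflicting elements have different values of $\chi$. So each action rewards at most one secret with a given output, and $V(C_i)=qm$. The outputs of $C_1,\dots,C_n$ and $D$ together determine the secret. Thus $U=1$ in both variants.

$\bullet$ (No) We first show that a set $A\subseteq P$ with no clique of size $k$ has $|A|\le k^2\eta|L|$. Let $L_A$ be the set of those $u$ that occur in $A$. Each occurs with fewer than $k$ labels, and we give it one of them. At any $t$, the labels of the neighbors in $L_A$ have fewer than $k$ distinct restrictions, since otherwise $A$ would contain a clique of size $k$. Give $t$ the most frequent restriction. This satisfies a fraction at least $|L_A|/(k|L|)$ of the constraints. Hence $|A|\le k|L_A|\le k^2\eta|L|$.

Now let $V(C_i)\le qm$ for all $i\le n$, and let $D'$ be any channel with $V(D')\le q^{-n}$. This covers both variants. Call a secret $x$ \emph{heavy} for a column $c$ of $C_i$ if $m\,c(x)>\norm{c}/k$. For a fixed $j$, the heavy secrets contain no clique of size $k$, because its action would gain more than $\norm{c}$. So at most $q^nk^2\eta|L|=k^2\eta/(qm)$ secrets are heavy for $c$. By \eqref{eq:norm}, the probability that the secret is heavy for the column output by $C_i$ is
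\[
\sum_c\ \sum_{x\text{ heavy for }c}m\,c(x)\le\frac{k^2\eta}{qm}\sum_c\norm{c}\le k^2\eta.
\]

Every column of the composition is a product $c_1\cdots c_nc'$ of columns of $C_1,\dots,C_n,D'$. Split it into its part on the secrets that are heavy for some $c_i$, and the rest. By \eqref{eq:norm} and the union bound, the first parts contribute at most $nk^2\eta$ in total. The rest is pointwise at most $c'\prod_i\big(\norm{c_i}/(km)\big)$. Therefore
\[
V(C_1\parallel\dots\parallel C_n\parallel D')\le nk^2\eta+V(D')\prod_{i=1}^n\frac{V(C_i)}{km}\le2k^{-n}.
\]

So any slack below $k^n/2$ distinguishes the two cases. For constant $k$ the reduction takes polynomial time, which proves the first claim. For the second, let $k=\lceil\log_2N\rceil$. Since $|P|=(6N)^r$, the reduction takes time $N^{O(\log\log N)}$, and $\ln|\calw|=O(k\log k)$. As $\kappa$ increases with $|\calw|$, we get $\kappa=O(k)$. Since also $|\calw|\to\infty$, a slack of $o(\kappa^n)$ is below $k^n/2$ for all large $N$.\qed
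\end{proof}

\begin{proof}[of Theorem~\ref{thm:hardzero}]
Let $\calx=P$, and let $D$ output $u$ on input $(u,a)$. Let $\mathcal{T}$ consist of the following ordered pairs of sets, where $u=u'$ is allowed:
\begin{itemize}
\item $(\{u\}\times\Sigma,\ \{u'\}\times\Sigma)$, for all $u,u'\in L$;
\item $(\{u\}\times f_{ut}^{-1}(b),\ \{u'\}\times f_{u't}^{-1}(b))$, for all $t\in R$, $b\in\Lambda$ and neighbors $u,u'$ of $t$.
\end{itemize}
The actions are those of $\gid$ and, for each $(A,A')\in\mathcal{T}$, a \emph{test} with gain $(1+\one_A-\one_{A'})/(2q)$. Since $|A|=|A'|$, every test has prior gain $1/(2q)\ge m$. Thus $v_0=1/(2q)$, and we set $v_1=v_0$.

$\bullet$ (Yes) Let $C$ output $\chi(u,a)$. Each class of $\chi$ has $|L|$ elements, and meets the two sets of any pair in $\mathcal{T}$ in equally many. As $|L|\ge15^r\ge2q$, each of the $q$ columns $c$ has $\norm{c}=m|L|/(2q)$. Hence $V(C)=v_0$. The outputs of $C$ and $D$ determine the secret, so $U=1$.

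$\bullet$ (No) Let $V(C)\le v_0$. The tests with $A=A'$ show that every column $c$ has $\norm{c}\ge\frac m{2q}\sum_xc(x)$. These lower bounds add up to $v_0$, so all of them are equalities. Hence $\sum_{x\in A}c(x)\le\sum_{x\in A'}c(x)$ for all $(A,A')\in\mathcal{T}$, and equality holds because $\mathcal{T}$ is symmetric.

It follows that a nonzero column has the form $c(u,a)=\lambda\rho_u(a)$, where $\lambda>0$ and each $\rho_u$ is a distribution on $\Sigma$. Moreover, the image $\rho_t$ of $\rho_u$ under $f_{ut}$ is the same for all neighbors $u$ of $t$. Draw all labels independently from these distributions. The constraint $ut$ is satisfied with probability $\sum_b\rho_t(b)^2\ge\max_a\rho_u(a)^2$. By the Cauchy--Schwarz inequality, the average of $\max_a\rho_u(a)$ over $u$ is at most $\sqrt\eta$.

A test has gain at most $1/q$ on each of the $q$ secrets in $\{u\}\times\Sigma$, so $\norm{cD^u}=m\max_ac(u,a)$. Therefore
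\[
\sum_u\norm{cD^u}\le m\lambda|L|\sqrt\eta=\sqrt\eta\,\sum_xm\,c(x).
\]
Summing over the columns gives $U\le\sqrt\eta$.

Finally, suppose that an efficient bound has slack $O((\log|\calw|)^\sigma)$ for a constant $\sigma>0$. Take $r=\lceil2(\sigma+1)\gamma^{-1}\log_2\log_2N\rceil$. The reduction takes time $N^{O(\log\log N)}$, and the slack is $O((\log N\log\log N)^\sigma)$. For large $N$ this is less than $(\log_2N)^{\sigma+1}\le1/\sqrt\eta$, so the bound distinguishes the two cases.\qed
\end{proof}

\end{document}
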